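# Synchronization without convergence: mean-field consensus flows that rotate forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed analytic manifold, the consensus seeking gradient descent flow of finitely many agents always converges. We show that in the mean-field limit of all-to-all coupling, nonconvergence can be the rule. There is a $C^2$-open set of closed plane curves on which every atomless, fully supported initial distribution with mean outside a small disc synchronizes and yet travels around the curve forever. The set contains analytic curves arbitrarily $C^1$-close to the circle. On its analytic members this behavior is generic in the weak topology, although every finite population converges to a consensus point from almost every initial condition. If the initial distribution also has a density bounded above and away from zero, the number of turns by time $t$ is of exact order $\log^* t$. On certain analytic hypersurfaces of every dimension, we prove robust nonconvergence for all absolutely continuous, fully supported distributions near a consensus state.

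*Keywords:* consensus, mean-field limit, Kuramoto model, Wasserstein gradient flows, nonconvergence.

## 1 Introduction

A consensus seeking system (CSS) has two tasks: the agents should come to agree, and the value they agree on should settle. Markdahl (2021) studies how a gradient descent CSS on a manifold can fail at them. On the pseudosphere, his agents synchronize while escaping to infinity. His Theorem 8 excludes such behavior on closed analytic manifolds, where every solution converges. This leaves the impression that nonconvergence needs a noncompact or delicately built manifold. However, the theorem fixes the number of agents, and large populations are described by a mean-field equation.

This paper shows that for the mean-field equation, nonconvergence can be both typical and robust. We define an open class of curves, called ratchets, by cutting shallow asymmetric teeth into the unit circle, where the CSS is the Kuramoto model. We prove the following.

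(i) On an analytic ratchet, every finite all-to-all population converges to a consensus point from almost every initial condition.

(ii) On any ratchet, every atomless, fully supported distribution whose mean is not too close to the center synchronizes and winds around the curve infinitely often.

(iii) If such a distribution has a density bounded above and away from zero, its winding number grows like the iterated logarithm $\log^* t$.

(iv) For each $n\ge2$, all analytic members of an open set of hypersurfaces in $\mathbb R^{n+1}$ have a consensus state near which no absolutely continuous, fully supported initial distribution gives a convergent solution.

The mechanism is as follows. A tooth opposite the main cluster catches a small fraction of the agents. They drag the cluster forward until the tooth releases them. By then a later tooth has caught another fraction. A finite population runs out of stragglers, but a fully supported one never does.

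### 1.1 Literature review

The extrinsic CSS goes back to Sarlette and Sepulchre (2009). On the circle and on spheres, every atomless distribution with nonzero mean converges to a Dirac mass (Benedetto et al., 2015; Frouvelle and Liu, 2019). For regular densities the convergence is exponential (Morales and Poyato, 2022). Chen et al. (2025) extend this to small perturbations of the interaction kernel. They also observe that the Łojasiewicz inequality fails for such energies, so that convergence to a single limit is unclear in general. With diffusion, analytic potentials on the flat torus do give convergence (Choi et al., 2025). Without diffusion, convergence is sometimes taken as a hypothesis, as by Chizat and Bach (2018).

The closest result we know is due to Park and Pego (2025). For the nonlocal gradient flow $\partial_tu=-f(u)+\int f(u)$ with cubic or piecewise linear $f$, they construct special initial data for which ever smaller masses keep the solution from converging. The same principle operates here, but the flow itself produces the required hierarchy of masses. Neither the initial data nor the manifold needs tuning.

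We borrow two arguments. Expansion near the antipode (Lemma 4) comes from the mean-field Kuramoto literature above. Testing the Hessian on projected constant vectors (Theorem 10) is standard, see Markdahl et al. (2018). Sawtooth profiles are familiar from Brownian ratchets (Reimann, 2002), but our system has no noise and no forcing.

## 2 Preliminaries

### 2.1 Hypersurfaces

Let $\mathcal M\subset\mathbb R^{n+1}$ be a closed connected $C^2$ hypersurface, with unit normal $\mathbf n(x)$ and tangent projection $P_x$. For $m\in\mathbb R^{n+1}$ and $x\in\mathcal M$, set
$$\phi_m(x)=\tfrac12|x-m|^2,\qquad v(x,m)=-\operatorname{grad}\phi_m(x)=P_x(m-x).$$
We call $x$ *critical for* $m$ if $v(x,m)=0$.

If $m$ is close to $\mathcal M$, its nearest point $p\in\mathcal M$ is a $C^1$ function of $m$ with derivative $P_p+O(|m-p|)$. All other critical points are then bounded away from $p$.

On a curve, $H(x,m)$ denotes the second derivative of $\phi_m$ with respect to arclength. A critical point is *repelling* if $H<0$.

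### 2.2 Gradient descent flows

A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue.

**Proposition 1** (Łojasiewicz, 1984; Lee et al., 2019). *Every gradient descent trajectory of an analytic function on a closed analytic Riemannian manifold converges to a critical point. Those converging to strict saddles start in a null set.*

We also need the following standard variant.

**Proposition 2.** *Let $\mathcal M$ be smooth, let $m(t)$ be continuous with $m(t)\to m_\infty$, and suppose that $\phi_{m_\infty}$ has finitely many critical points. Every solution of $\dot x=v(x,m(t))$ converges to one of them. Those converging to strict saddles start in a null set.*

**Proof.** The limit set of a solution is connected and chain recurrent for the limiting gradient flow (Mischaikow et al., 1995). It is therefore a single critical point.

In normal coordinates at a strict saddle, the equation is $\dot x=Sx+e(x,t)$. Here $S$ is symmetric with a positive eigenvalue, and $e$ has arbitrarily small Lipschitz constant for small $x$ and large $t$. Take two solutions that stay near the saddle for $t\ge T$, with $T$ large. Split their difference as $d^++d^0$ along the positive and nonpositive eigenspaces of $S$. The cone $|d^+|\ge|d^0|$ is forward invariant, and inside it $|d^+|$ grows exponentially. Hence $|d^+|\le|d^0|$ at time $T$, so all such solutions then lie on a Lipschitz graph of positive codimension. Take the union over integers $T$. ■

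### 2.3 Consensus seeking systems

On the complete graph with weights $1/N$, the CSS of Markdahl (2021) is $\dot x_i=v(x_i,m)$, where $m$ is the average state. It is the case of an empirical measure in the following system.

**Algorithm 3.** *Given a probability measure $\mu_0$ on $\mathcal M$, let $\mu_t$ be its image under the flow of*
$$\dot x=v(x,m(t)),\qquad m(t)=\int x\,d\mu_t. \tag{1}$$

The solution exists, is unique, and depends continuously on $\mu_0$ in the weak topology (Dobrushin, 1979). The flow maps are $C^1$ diffeomorphisms. They preserve full support and absence of atoms, and they change densities by factors between $e^{-Ct}$ and $e^{Ct}$. Throughout, $c$ and $C$ denote positive constants that do not depend on time.

System (1) is the Wasserstein gradient flow of the disagreement $V=\frac12\int|x-m|^2d\mu_t$, and
$$\dot V=-D,\qquad D=\int|v(x,m)|^2d\mu_t\ge|\dot m|^2. \tag{2}$$
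Since $D$ is integrable and Lipschitz in time, $D\to0$. Every weak limit point of $\mu_t$ is thus an *equilibrium*, meaning that it is supported on the points critical for its own mean. A solution *synchronizes* if $V\to0$. It *converges* if $\mu_t$ has a weak limit.

**Lemma 4.** *Let $\mathcal M$ be a curve, and let $I_t$ be the arc of radius $\rho$ about a $C^1$ path $y(t)$, $T\le t<T'$. Suppose that $H(\cdot,m(t))\le-\lambda<0$ on $I_t$ and $|\dot y|+|v(y,m)|<\lambda\rho$. Then no agent enters $I_t$. The agents in $I_t$ at time $t$ occupied an arc of length at most $2\rho e^{-\lambda(t-T)}$ at time $T$.*

**Proof.** In an arclength coordinate, the velocity field has derivative $-H\ge\lambda$ on $I_t$. Its value relative to $\dot y$ therefore points outward at both ends. Two agents inside $I_t$ separate at exponential rate at least $\lambda$. ■

The next lemma says that a nearly synchronized population drifts toward its stragglers.

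**Lemma 5.** *Let $p(t)$ be the point of $\mathcal M$ nearest to $m(t)$.*

*(a) If $V$ is small enough, then $|m-p|\le CV$ and $|\dot p|\le CV$.*

*(b) Let $X$ be a continuous tangent field on a compact set $K\subset\mathcal M$, and let $Y$ be open in $\mathcal M\times K$, with slices $Y_p$. Suppose that $\langle y-p,X(p)\rangle>0$ whenever $p\in K$ and $y\notin Y_p\cup\{p\}$ is critical for $p$. If $p(t)\in K$ and $V$ is small enough, then*
$$\langle\dot p,X(p)\rangle\ge cV-CD-C\mu_t(Y_p). \tag{3}$$
*The constants and thresholds depend only on $\mathcal M$ in (a), and only on $\mathcal M,K,X,Y$ in (b).*

**Proof.** Since $|m-p|^2\le2V$, the integral $\int|x-p|^2d\mu_t$ lies between $2V$ and $4V$. Because $\mathcal M$ is $C^2$, both $|\langle x-p,\mathbf n(p)\rangle|$ and $|\langle x-p,\mathbf n(x)\rangle|$ are at most $C|x-p|^2$. Integrating the first bound gives $|m-p|\le CV$. Since $\int(m-x)\,d\mu_t=0$,
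$$\dot m=\int\langle x-m,\mathbf n(x)\rangle\,\mathbf n(x)\,d\mu_t.$$
The second bound now gives $|\dot m|\le CV$, proving (a).

Using also $|\langle\mathbf n(x),X(p)\rangle|\le C|x-p|$, we find
$$\langle\dot p,X(p)\rangle=\int g\,d\mu_t+O(V^{3/2}),\qquad g=\langle x-p,\mathbf n(x)\rangle\langle\mathbf n(x),X(p)\rangle.$$
We claim that on $\mathcal M\times K$,
$$g\ge c|x-p|^2-C|v(x,p)|^2-C\mathbf 1_Y.$$
Near the diagonal this holds because $g=O(|x-p|^3)$ and $|v(x,p)|\ge|x-p|/2$. Away from the diagonal and outside $Y$, we have $g=\langle x-p,X(p)\rangle>0$ wherever $v(x,p)=0$, so the claim follows by compactness. On $Y$ it is trivial. Integrate the claim, using $|v(x,p)|^2\le2|v(x,m)|^2+2|m-p|^2$. ■

## 3 Main results

We first construct the ratchets. We then compare finite populations (Theorem 10) with continuous ones (Theorem 11) and find the speed of rotation (Theorem 13). Theorem 14 treats higher dimensions. Finally, Theorem 15 gives a condition on a curve that excludes the phenomenon for bounded densities near consensus.

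### 3.1 Ratchets

Identify $\mathbb R^2$ with $\mathbb C$. For a $2\pi$-periodic $C^2$ function $h$, put
$$\gamma(\theta)=re^{i\theta},\qquad r=e^{h(\theta)},\qquad s=h',$$
so that $\gamma'=(s+i)\gamma$. From now on, $A>0$ is smaller than a suitable absolute constant. The constants in $O(A)$ terms are absolute.

**Definition 6.** *The curve $\gamma$ is an $A$-ratchet if, for some $\kappa\in(0,A)$:*

- *(R1) $|h|<A$ and $-A<s<A\kappa$;*
- *(R2) $s'<A$ at every point whose distance from $\{s\ge-\kappa\}$ is at most $\kappa/A$;*
- *(R3) every closed interval of length $A/50$ contains a point where $s<-A/2$ and a point where $s>0$.*

By compactness, these conditions are open in $C^2$. An $A$-ratchet is within $O(A)$ of the unit circle in $C^1$.

**Example 7.** Let $L\le A/50$ divide $2\pi$, and let $\kappa$ be very small in terms of $A$ and $L$. On $[-L/2,L/2]$, choose a smooth $g_1$ with $0\le g_1\le2\kappa$ and $|g_1'|<A$, equal to $2\kappa$ for $|\theta|\le2\kappa/A$ and to zero for $|\theta|\ge5\kappa/A$.

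Choose a smooth $g_2\ge0$ with maximum $3A/4$ that vanishes for $|\theta|\ge\kappa/A$. Its integral can be any number in $(0,3\kappa/2)$. Since $\int g_1\le20\kappa^2/A$, we can arrange that $\int(g_1+g_2)=A\kappa L/2$.

Extend $s=A\kappa/2-g_1-g_2$ periodically. It has mean zero, so $h=\int_0^\theta s$ is periodic. Conditions (R1) and (R3) are immediate. Condition (R2) holds because $s<-\kappa$ for $|\theta|\le2\kappa/A$. Approximating $h$ by trigonometric polynomials gives analytic $A$-ratchets. ◆

Write $m=Re^{i\psi}$ and $\Delta=\theta-\psi$. An agent at $\gamma(\theta)$ has angular velocity
$$\omega(\theta,m)=-\frac{s(r-R\cos\Delta)+R\sin\Delta}{r(1+s^2)}. \tag{4}$$
The point $\gamma(\theta)$ is critical for $m$ exactly when
$$m=\gamma\,\zeta,\qquad\zeta=1-b+isb \tag{5}$$
for some real $b$. Put $\beta=1-b(1+s^2)$. Then $(\gamma-m)\bar m=r^2b(\beta-is)$, so for real $a$,
$$\langle\gamma-m,m\rangle=r^2b\beta,\qquad\langle\gamma-m,(a+i)m\rangle=r^2b(a\beta-s). \tag{6}$$
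The curvature is $(1-\sigma)/|\gamma'|$, where $\sigma=s'/(1+s^2)$. The point $m$ lies at signed distance $b|\gamma'|$ along the inward normal. Hence
$$H=1-(1-\sigma)b. \tag{7}$$

Suppose that $\sqrt A\le R\le e^A$. From $|\zeta|=R/r$ we get
$$-3A\le b\le2+3A,\qquad|1-b|\ge R/r-3A\ge\sqrt A/2. \tag{8}$$
Call a critical point *near* if $b<1$ and *far* if $b>1$. Near points have $\beta\ge\sqrt A/3$, and far points have $-2<\beta<0$. A far point with $s\ge-\kappa$ is called *gentle*.

**Lemma 8.** *On an $A$-ratchet, let $\sqrt A\le R\le e^A$.*

*(a) There is at most one gentle critical point, and it is repelling.*

*(b) If $R\ge e^{-A}$, every near critical point satisfies $\log R-h(\psi)=-b(1+O(A))$.*

*(c) An equilibrium with mean $m$ is either a Dirac mass or has an atom at a gentle critical point.*

**Proof.** (a) By (7) and (8), a far point with $s'<A$ has
$$H<1-(1-A)(1+\sqrt A/2)<0.$$
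By (R2), this covers gentle points. By (5), a gentle point has, modulo $2\pi$,
$$|\Delta-\pi|\le\frac{|s|b}{b-1}\le\frac{6\kappa}{\sqrt A}\le\frac{\kappa}{2A}.$$
If there were two, every critical point on the short arc between them would be far and would have $s'<A$. All would be repelling. This is impossible, since $\phi_m$ has a minimum inside that arc.

(b) Here (8) gives $|b|\le5A$. Thus $\log\zeta$ has real part $-b(1+O(A))$ and imaginary part $O(A|b|)$. The claim follows from $\log R=h(\theta)+\operatorname{Re}\log\zeta$, $\psi=\theta+\operatorname{Im}\log\zeta$ and $|h'|<A$.

(c) An equilibrium $\nu$ satisfies $\int(\gamma-m)\,d\nu=0$. Suppose that some critical point has $b<0$. Then $R>e^{-A}$, and by (b) all near points have $b<0$. By (6), $\langle\gamma-m,m\rangle<0$ at every critical point, a contradiction. So $b\ge0$ at all critical points, with equality only if $\gamma=m$.

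Now take $a=\kappa/2$ in (6). At near points, $a\beta-s\ge\kappa\sqrt A/6-A\kappa>0$. At far points that are not gentle, $a\beta-s>-\kappa+\kappa=0$. If $\nu$ gives no mass to a gentle point, it follows that $\nu=\delta_m$. ■

The teeth also provide a well opposite every position of the mean.

**Lemma 9.** *On an $A$-ratchet, for every $\alpha\in\mathbb R$ there is an interval*
$$[\theta_0,\theta_1]\subset\alpha+\pi+[-0.3A,-0.2A],$$
*of length at least $A/(2\max|s'|)$, such that $\omega(\theta_0,m)>0>\omega(\theta_1,m)$ whenever $\frac12\le R\le2$ and $|\psi-\alpha|<A/5$.*

**Proof.** By (R3), choose $\theta_0$ in the left half of the indicated range with $s(\theta_0)<-A/2$, and $\theta_1$ in the right half with $s(\theta_1)>0$. At both points, $\pi-A/2<\Delta<\pi$. The numerator in (4) is positive at $\theta_1$. At $\theta_0$ it is at most $-\frac A2(r+R|\cos\Delta|-R)<0$. ■

### 3.2 Convergence of finite populations

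**Theorem 10.** *On an analytic $A$-ratchet, for every $N$, the all-to-all CSS of $N$ agents converges to a consensus point from almost every initial condition.*

**Proof.** By Proposition 1, it suffices to show that every equilibrium other than consensus is a strict saddle of $V$. Let $\nu$ be its empirical measure and $\tau$ the unit tangent. For arclength displacements $\xi$ of the agents, the Hessian is
$$Q(\xi)=\int H\xi^2\,d\nu-\Bigl|\int\xi\tau\,d\nu\Bigr|^2.$$
If $R\ge\sqrt A$, Lemma 8 gives an atom with $H<0$. Displacing only that atom makes $Q$ negative.

Suppose that $R<\sqrt A$. Then $|1-b|\le2\sqrt A$ at every atom. By (6) with $a=0$, we have $\int r^2bs\,d\nu=0$. Since $s<A\kappa$ and $\frac12\le r^2b\le2$, the set $S=\{s\ge-\kappa\}$ has mass at least $1-4A$. On $S$, (R2) and (7) give $H\le3\sqrt A$.

One of the two coordinate vectors $e$ satisfies $\eta:=\int_S\langle\tau,e\rangle^2d\nu\ge(1-4A)/2$. For $\xi=\mathbf 1_S\langle\tau,e\rangle$ we get $Q(\xi)\le3\sqrt A\,\eta-\eta^2<0$. ■

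### 3.3 Perpetual rotation of continuous populations

**Theorem 11.** *On an $A$-ratchet, let $\mu_0$ be atomless with full support and $|m(0)|\ge3\sqrt A$. Then $m(t)$ never vanishes, and its continuous argument $\psi(t)$ satisfies*
$$V(t)\to0,\qquad\psi(t)\to+\infty.$$
*Every agent goes around the curve infinitely often. The limit set of $\mu_t$ is the whole consensus manifold $\{\delta_p:p\in\mathcal M\}$, and $\int_0^\infty V\,dt=\infty$.*

**Proof.** *Step 1: synchronization.* Since $2V=\int r^2d\mu_t-R^2$ does not increase,
$$R(t)^2\ge9A-(e^{2A}-e^{-2A})\ge4A.$$
Suppose that $\lim V>0$, and let $\Omega$ be the limit set of $m(t)$. No limit point of $\mu_t$ is a Dirac mass. By Lemma 8, each $m\in\Omega$ has a unique gentle critical point $y(m)$, and it is repelling. The map $y$ has a closed graph, so it is continuous on the compact set $\Omega$. The local branches from the implicit function theorem therefore patch together. They extend $y$ to a $C^1$ branch of repelling critical points on a neighborhood of $\Omega$.

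Since $\dot m\to0$, Lemma 4 applies to the path $y(m(t))$ on some interval $[T,\infty)$. Since $\mu_T$ is atomless, $\mu_t(I_t)\to0$. But by Lemma 8(c), every limit point of $\mu_t$ has an atom at the center of the corresponding limiting arc. This contradiction shows that $V\to0$.

*Step 2: the population cannot move far backward.* For large $t$, write the point nearest to $m$ as $p=\gamma(\vartheta)$, with $\vartheta$ continuous and $\vartheta-\psi\to0$.

Let $y=\gamma(\theta)\ne\gamma(\alpha)$ be critical for $\gamma(\alpha)$. By Lemma 8(b) it is far, and by (8) it has $b=2+O(A)$. Taking $a=s(\alpha)$ in (6) gives
$$\langle y-\gamma(\alpha),\gamma'(\alpha)\rangle=r^2b\bigl(s(\alpha)\beta-s(\theta)\bigr),\qquad\beta=-1+O(A). \tag{9}$$
We say that $y$ *pulls forward* if (9) is positive. Let $G$ be the set of $\alpha$ for which all such $y$ pull forward. It is open and $2\pi$-periodic. By (R1), it contains $\{s<-A/2\}$. By (R3), it therefore contains a discrete $2\pi$-periodic set $F$ with gaps at most $A/20$.

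Let $K\subset G$ be closed and $2\pi$-periodic. Lemma 5(b), with $X=\gamma'/|\gamma'|^2$ and $Y=\emptyset$, gives for large $t$
$$\dot\vartheta\ge cV-CD\qquad\text{when }\vartheta\in K. \tag{10}$$
By (2), $\vartheta$ decreases by at most $CV(t)$ during a stay in $K$ that begins at time $t$. Since $V\to0$, we obtain the following *no-return property*.

> For each $\alpha\in G$ and $\varepsilon>0$, for all large $t$ and all integers $j$: if $\vartheta(t)\ge\alpha+2\pi j$, then $\vartheta>\alpha+2\pi j-\varepsilon$ at all later times.

Applied to the points of $F$, it shows that $\vartheta(t')\ge\vartheta(t)-A/10$ for all large $t$ and all $t'\ge t$.

*Step 3: the population cannot stop.* Suppose that $\alpha=\limsup\vartheta$ is finite. By Step 2, eventually $|\psi-\alpha|<A/5$. The well of Lemma 9 is then forward invariant. It has positive mass because $\mu_t$ has full support, and it lies at distance at least $1$ from $m$. This contradicts $V\to0$. Hence $\limsup\vartheta=\infty$, and Step 2 gives $\vartheta\to\infty$.

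The statement on the limit set follows. The bound $|\dot\vartheta|\le CV$ of Lemma 5(a) gives $\int V=\infty$. Finally, at $\theta-\vartheta=\pm\pi/2$, formula (4) gives $\omega=\mp1+O(A)$ for large $t$, while $\dot\vartheta\to0$. So the *near half* $\{|\theta-\vartheta|\le\pi/2\}$ and each of its $2\pi$-translates is eventually forward invariant. Thus $\theta-\vartheta$ stays bounded for every agent. ■

Some restriction on $m(0)$ is necessary. On the symmetric curve of Example 7, normalized arclength has $m(t)\equiv0$. On analytic ratchets such exceptions are rare.

**Corollary 12.** *On an analytic $A$-ratchet there is a weakly open and dense set of probability measures in which every atomless, fully supported measure synchronizes and rotates forever. In particular, this behavior is Baire generic in the weak topology.*

**Proof.** Take the set of $\mu_0$ with $|m(t)|>3\sqrt A$ for some $t\ge0$. It is open by continuous dependence. By Theorem 10 it contains almost every empirical measure, so it is dense. Apply Theorem 11 from time $t$. The atomless, fully supported measures form a dense $G_\delta$ set. ■

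### 3.4 The speed of rotation

Let $\log^*t$ be the number of times the logarithm must be applied to $t$ to obtain a number at most $1$.

**Theorem 13.** *In Theorem 11, suppose that $\mu_0$ has a density bounded above and away from zero. There are $c,C>0$ such that, for all large $t$,*
$$c\log^*t\le\psi(t)\le C\log^*t.$$

**Proof.** We prove the bounds for $\vartheta$. All times below are large.

*Step 1: the leading critical point.* The point $\gamma(\theta)\zeta$ in (5) lies on the curve exactly when
$$h(\theta)+\log|\zeta|-h(\theta+\arg\zeta)=0.$$
For $b\in[\frac32,\frac52]$, the left side is $\log(b-1)+O(A)$ and has positive derivative in $b$. So there is a unique solution $b(\theta)=2+O(A)$, and it is $C^1$. Define
$$\Lambda(\theta)=\theta-\pi-\arctan\frac{sb}{b-1}=\theta-\pi-(2+O(A))s(\theta). \tag{11}$$
On the strip $\pi/2\le\theta-\alpha\le3\pi/2$, the function $\omega(\theta,\gamma(\alpha))$ vanishes exactly when $\alpha=\Lambda(\theta)$. There its $\alpha$-derivative is $\langle\gamma'(\alpha),\gamma'(\theta)\rangle/|\gamma'(\theta)|^2<0$. Thus $\omega$ has the sign of $\Lambda(\theta)-\alpha$ on the strip, and a zero is repelling exactly when $\Lambda'>0$.

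Call $u(\alpha)=\max\Lambda^{-1}(\alpha)$ the *leading* critical point. The function $u$ is increasing, and $\Lambda'(u(\alpha))\ge0$. Let $Z$ be the set of $\alpha$ for which equality holds. Its complement is open, and $u$ is $C^1$ there. By Sard's theorem, $Z$ is null.

Suppose that a critical point $\theta\in\Lambda^{-1}(\alpha)$ does not pull forward. Then (9) gives $s(\theta)>-2A\kappa$. Since $u(\alpha)\ge\theta$, (11) gives $s(u(\alpha))>-3A\kappa$. Both points are gentle, so by Lemma 8(a) they coincide and are repelling. We conclude that all non-leading critical points pull forward, and that $Z\subset G$.

*Step 2: gates and stretches.* Fix a closed periodic neighborhood $K\subset G$ of $Z\cup F$, and a compact interval $E$ of positive length disjoint from $Z\cup F$. Let $0<\varepsilon<A/20$. We choose it in Step 4, in terms of the curve, $K$ and $E$.

The set $Z\cup F$ is closed and null. Take a uniform closed neighborhood of it that lies in the interior of $K$, misses $E$, and has length at most $\varepsilon$ per period. Its components are the *gates*. The closed intervals between them are the *stretches*. There are finitely many of these pieces per period. Each has length at most $A/20$ and endpoints in $G$.

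The *crossing* of a piece $[\alpha,\alpha']$ is the time interval between the first visits of $\vartheta$ to $\alpha$ and to $\alpha'$. By the no-return property, $\alpha-o(1)\le\vartheta\le\alpha'$ during it. In particular, (10) holds throughout the crossing of a gate.

For $\alpha$ near a stretch, let $I(\alpha)$ be the arc of radius $\rho$ about $\gamma(u(\alpha))$. Fix $\rho$ small. By Lemma 5(a), Lemma 4 applies to $I(\vartheta(t))$ throughout the crossing of a stretch. We may also assume that $H\le-\lambda_E<0$ on this arc whenever $\vartheta\in E+2\pi\mathbb Z$, with $\lambda_E$ independent of $\varepsilon$.

*Step 3: the lower bound.* Let $[T,T']$ be the crossing of a piece $[\alpha,\alpha']$. At time $T$, the density lies between $ce^{-CT}$ and $Ce^{CT}$. The well that Lemma 9 assigns to $\alpha$ is invariant on $[T,T']$. Hence $V\ge ce^{-CT}$ throughout the crossing.

For a gate, integrating (10) gives $\int_T^{T'}V\le C$. For a stretch, Step 1 and Lemmas 4 and 5(b) give
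$$\dot\vartheta\ge cV-CD-C\mu_t(I(\vartheta)),\qquad\mu_t(I(\vartheta))\le Ce^{CT-\lambda(t-T)},$$
so $\int_T^{T'}V\le Ce^{CT}$. In both cases $T'\le e^{CT}\le\exp(\exp T)$. Each turn consists of a fixed number of crossings, so $\vartheta(t)\ge c\log^*t$.

*Step 4: little mass remains beyond the leading point.* During the crossing of a stretch, let $\chi(t)$ be the angle of the lower end of $I(\vartheta(t))$. Keep $\chi$ frozen during the crossing of the next gate. It jumps upward when that crossing ends. Put
$$J_t=[\chi(t),\ \vartheta(t)+3\pi/2]\subset\mathbb R.$$

No agent enters $J_t$. At the upper end, this was shown in the proof of Theorem 11. At the moving lower end, it follows from Lemma 4. If $\chi$ was frozen when $\vartheta$ reached $\alpha$, then $\Lambda(\chi)<\alpha$. By the no-return property and Step 1, $\omega(\chi,m)<0$ at this fixed angle for as long as $\chi-\vartheta\ge\pi/2$.

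Let $t_j<t_j'$ be the first visits of $\vartheta$ to the two ends of $E+2\pi j$, and let $V_j=V(t_j)$. Follow an agent that stays in $J_t$ during $[t_{j-1}',t_j']$. The density at this agent is multiplied by $\exp\int H\,dt$. We bound the integral in three parts.

- All gates in this time interval are crossed before $t_j$, so $V\ge V_j$ on their crossings. By (10), they take total time at most $C_1(\varepsilon+o(1))/V_j$. During that time, $H\le C_2$.
- During the crossing of a stretch, $H<0$ while the agent is in $I(\vartheta)$. In the rest of $J_t$ its angular velocity is bounded below by a positive constant, and it cannot return to $I(\vartheta)$. So it spends a bounded time there.
- Since $|\dot\vartheta|\le C_3V$, the part of $[t_j,t_j']$ with $\vartheta\in E+2\pi j$ lasts at least $|E|/(C_3V_j)$. During it, $H\le-\lambda_E$ on $I(\vartheta)$.

The constants $C_1,C_2,C_3$ do not depend on $\varepsilon$. Therefore
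$$\int_{t'_{j-1}}^{t'_j}H\,dt\le\frac{C_1C_2(\varepsilon+o(1))-\lambda_E|E|/C_3}{V_j}+C\le-\frac{c}{V_j},$$
once $\varepsilon$ is fixed small enough and $j$ is large.

An agent in $J_{t_j'}$ has been in $J_t$ at all earlier large times. Its density was bounded at a fixed starting time and has decreased over each subsequent turn. Hence
$$\mu_{t_j'}\bigl(\gamma(J_{t_j'})\bigr)\le Ce^{-c/V_j}. \tag{12}$$

*Step 5: the upper bound.* At time $t_j'$, every other agent has an angle in $[\vartheta-\pi/2,\chi)$. It stays below $\chi$ until the current stretch has been crossed. By Step 4, it then stays below the value at which $\chi$ is frozen, until $\vartheta+\pi/2$ reaches that value. This happens before $t_{j+1}$. From then on the agent is in the near half.

For $t\ge t_{j+1}$, the mass outside the near half is thus bounded by (12). Apply Lemma 5(b) with $X=0$ and with $Y_p$ the complement of the near half. It gives
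$$\dot V=-D\le-cV+Ce^{-c/V_j},\qquad t\ge t_{j+1}.$$
Since $|\dot\vartheta|\le C_3V$, we have $t_{j+2}-t_{j+1}\ge c/V_j$. Consequently $V_{j+2}\le Ce^{-c/V_j}$. As $V_j\to0$, it follows that $1/V_{j+4}\ge\exp(1/V_j)$ for large $j$. Finally, $t_{j+1}\ge c/V_j$, so $\log^*t_j\ge j/4-C$. This gives $\vartheta(t)\le C\log^*t$. ■

### 3.5 Nonconvergence on surfaces and hypersurfaces

**Theorem 14.** *For each $n\ge2$ there is a $C^2$-open set of hypersurfaces in $\mathbb R^{n+1}$, diffeomorphic to $S^1\times S^{n-1}$ and including analytic ones, with the following property. On each analytic member, some Dirac mass has a weak neighborhood in which no absolutely continuous, fully supported $\mu_0$ gives a convergent solution of (1).*

**Proof.** Let $k=0.9$ and
$$\Sigma=\{(q,z)\in\mathbb R\times\mathbb R^{n-1}:(q-2)^2/k^2+|z|^2=1\}.$$
Consider the hypersurface $\{(q\gamma(\theta),z):(q,z)\in\Sigma\}$ and a thin band $W=\{q\le2-k+\varepsilon\}$ around its inner equator. Let $X=\partial_\theta$. We establish four properties, in which $y\ne p$ denotes any point critical for $p$.

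- (P1) If $p\in\partial W$, then $\langle y-p,\operatorname{grad}q(p)\rangle<0$.
- (P2) If $p\in W$ and $y$ is not a strict saddle of $\phi_p$, then $\langle y-p,X(p)\rangle>0$.
- (P3) For each $p\in W$ there is a compact $Q\not\ni p$ with $\min_Q\phi_p<\min_{\partial Q}\phi_p$.
- (P4) For $m$ near $W$, the function $\phi_m$ has finitely many critical points.

*Step 1: the round case $\gamma=e^{i\theta}$.* Let $p$ lie on the inner equator. Its critical points lie in the hyperplane spanned by $p$ and the $z$-directions. This hyperplane meets the hypersurface in two copies of $\Sigma$. On each copy, $\phi_p$ is a quadratic function of $q$. Its derivative has no zero on $[2-k,2+k]$, because $k^2>\frac12$.

So there are three critical points $y_1,y_2,y_3$ besides $p$, at distances $d=2k,\ 4-2k,\ 4$. They are nondegenerate. Along $\Sigma$, the point $y_2$ is a minimum and the others are maxima.

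These points continue smoothly when $p$ moves to a small height $z$. Let $k_p,k_y$ be the curvatures of $\Sigma$ at the ends of the chord, counted positive when bending toward the other end. To second order, the distance to a point near $y_j$ at height $z'$ is
$$d+\frac{|z-z'|^2}{2d}-\frac{k_p|z|^2}2-\frac{k_y|z'|^2}2.$$
Its critical value in $z'$ is
$$d-\tfrac12\Bigl(k_p+\frac{k_y}{1-dk_y}\Bigr)|z|^2.$$
In the three cases, $(k_p,k_y)=(k,k),\ (-k,-k),\ (-k,k)$, and the bracket is negative each time. The gradient in $p$ of a critical value of $\phi_p$ is $P_p(p-y)$. Hence (P1) holds for small $\varepsilon$.

Around each $y_j$, choose a small box $Q_j$, the product of an interval in $\theta$ and a ball in $z$. For small $\varepsilon$ we can ensure the following for all $p\in W$ and all $\theta$ in that interval: the function $z\mapsto\phi_p$ has definite Hessian on the ball and a critical point in its interior.

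*Step 2: cutting the teeth.* Now let $\gamma$ be an analytic $A$-ratchet. As $A\to0$, the parametrization converges in $C^1$ to the round one, and the $z$-derivatives of $\phi_p$ converge uniformly. Short chords remain nearly tangent, so no new critical points appear near $p$. For small $A$, every critical point $y\ne p$ is therefore close to some $y_j$ and interior to $Q_j$. Property (P1) and the properties of the boxes persist.

If $y$ is not a strict saddle, it lies in $Q_2$. Write $y=(q_y\gamma(\theta),z_y)$ and $p=(q_p\gamma(\alpha),z_p)$. On the ratchet, $\gamma(\theta)$ is then critical and not repelling for $m=(q_p/q_y)\gamma(\alpha)$. Here $|m|$ is close to $1$ and $b$ is close to $2$.

By (7), $\sigma\ge1-1/b>A$, so (R2) gives $s(\theta)<-\kappa$. By (6),
$$\langle y-p,X(p)\rangle=q_y^2r^2b\bigl(s(\alpha)\beta-s(\theta)\bigr)>0,$$
since $s(\alpha)\beta>-2A\kappa$. This proves (P2).

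For (P3), let $Q$ be the part of $Q_2$ where $\theta$ lies in the interval of Lemma 9. That lemma excludes a minimum of $\phi_p$ on the two $\theta$-faces. Strict convexity in $z$ excludes one on the remaining boundary.

*Step 3: perturbation.* By compactness, (P1)–(P3) and the properties of the boxes survive $C^2$-small perturbations of the hypersurface. An analytic perturbation is an analytic normal graph, so it inherits analytic coordinates.

Let $m$ be near $W$. Apart from its nearest point, the critical points of $\phi_m$ are interior to the boxes. In each box they lie on the analytic arc $\{\partial_z\phi_m=0\}$, and they are exactly the critical points of $\phi_m$ restricted to this arc. The ends of the arc are not critical, so the restriction is a nonconstant analytic function. This proves (P4).

*Step 4: dynamics.* Property (P1) extends to a compact collar $K$ of $\partial W$ in $W$. Lemma 5(b), with the field $-\operatorname{grad}q$, gives $\frac d{dt}q(p)\le CD$ when $p\in K$ and $V$ is small. Thus $q(p)$ increases by at most $CV(0)$ during a stay in $K$. If $\mu_0$ is close enough to a Dirac mass in $W\setminus K$, then $p(t)\in W$ forever, and $m(t)$ stays as close to $W$ as we wish.

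Suppose that such a $\mu_0$ is absolutely continuous with full support, and that $\mu_t\to\nu$. Let $m$ be the mean of $\nu$ and $p\in W$ its nearest point. By (P4) and Proposition 2, $\nu$ is supported on critical points of $\phi_m$ that are not strict saddles. By (P2) and compactness, each of them other than $p$ satisfies $\langle y-m,X(p)\rangle>0$. At $y=p$ this expression vanishes. Its integral against $\nu$ is zero, so $\nu=\delta_p$.

Choose a regular value $\ell$ of $\phi_p$ between the two minima in (P3). The field $v(\cdot,p)$ points strictly into $Q\cap\{\phi_p\le\ell\}$ along its boundary. Since $m(t)\to p$, this compact set is eventually forward invariant. It has nonempty interior, hence positive mass, and it does not contain $p$. This contradicts $\mu_t\to\delta_p$. ■

### 3.6 Convergence on curves without wells

The last result shows that curves with the behavior of Theorem 11 cannot be arbitrarily close to the circle in $C^2$.

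**Theorem 15.** *Let $\mathcal M$ be a closed $C^2$ plane curve such that, for every $p\in\mathcal M$, all points $y\ne p$ critical for $p$ are repelling. This holds for all curves sufficiently $C^2$-close to a circle. If $\mu_0$ has a bounded density and $V(0)$ is below a threshold depending only on $\mathcal M$, then $V$ decays exponentially and $\mu_t$ converges to a Dirac mass.*

**Proof.** There is exactly one such point $y(p)$, since two would enclose a local minimum other than $p$. It is a $C^1$ function of $p$. By Lemma 5(a), Lemma 4 applies to $y(p(t))$ and gives $\mu_t(I_t)\le Ce^{-\lambda t}$. Lemma 5(b) with $X=0$ then gives $\dot V\le-cV+Ce^{-\lambda t}$. So $V$ decays exponentially, and $p(t)$ converges because $|\dot p|\le CV$. ■

## 4 Conclusions

Compactness and analyticity guarantee that a finite CSS settles, but even a generic mean-field solution can fail to do so. On an analytic ratchet, the limits $t\to\infty$ and $N\to\infty$ cannot be interchanged. Suppose that $N$ agents are sampled independently from a density satisfying the hypotheses of Theorem 11. They converge almost surely, by Theorem 10. Yet by continuous dependence, the largest winding number they reach tends to infinity with $N$. Theorem 13 shows that the rotation can be far too slow to tell apart from convergence in a simulation.

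Several questions remain. Ratchets are not convex, and we have not decided whether generic rotation occurs on the boundary of a convex set. Theorem 14 gives nonconvergence in higher dimensions, but neither synchronization nor a rate. For initial means smaller than $3\sqrt A$, we have proved genericity only in the weak topology.

## References

Benedetto, D., Caglioti, E., Montemagno, U. (2015). On the complete phase synchronization for the Kuramoto model in the mean-field limit. *Commun. Math. Sci.* 13.

Chen, S., Lin, Z., Polyanskiy, Y., Rigollet, P. (2025). Quantitative clustering in mean-field transformer models. arXiv:2504.14697.

Chizat, L., Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS* 31.

Choi, B., Jeong, S., Seo, G. (2025). Wasserstein–Łojasiewicz inequalities and asymptotics of McKean–Vlasov equation. arXiv:2511.23361.

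Dobrushin, R. L. (1979). Vlasov equations. *Funct. Anal. Appl.* 13.

Frouvelle, A., Liu, J.-G. (2019). Long-time dynamics for a simple aggregation equation on the sphere. In *Stochastic Dynamics Out of Equilibrium*. Springer.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.

Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna.

Markdahl, J. (2021). Counterexamples in synchronization: pathologies of consensus seeking gradient descent flows on surfaces. *Automatica* 134. arXiv:2104.02033.

Markdahl, J., Thunberg, J., Gonçalves, J. (2018). Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control* 63.

Mischaikow, K., Smith, H., Thieme, H. R. (1995). Asymptotically autonomous semiflows: chain recurrence and Lyapunov functions. *Trans. Amer. Math. Soc.* 347.

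Morales, J., Poyato, D. (2022). On the trend to global equilibrium for Kuramoto oscillators. *Ann. Inst. H. Poincaré C*.

Park, S., Pego, R. L. (2025). Convergence and nonconvergence in a nonlocal gradient flow. *J. London Math. Soc.*

Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361.

Sarlette, A., Sepulchre, R. (2009). Consensus optimization on manifolds. *SIAM J. Control Optim.* 48.
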